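# AN ELEMENTARY PROOF OF THE SAMPLING BOUND FOR ACTIVE SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a continuously differentiable function with bounded gradient, the problem is to decide how many independent gradient samples suffice to approximate an active subspace defined by an eigenvalue gap. Holodnak, Ipsen, and Smith gave a bound that depends on the intrinsic dimension instead of the number of parameters. Their proof invokes a matrix Bernstein inequality, which rests on Lieb's concavity theorem.

We give a short, self-contained proof of their theorem, with slightly better constants. The key step bounds the expected trace of a product of centered samples by inserting an orthogonal projector at the first and last occurrence of each sample. What remains is the scalar proof of Bernstein's inequality and a classical perturbation argument. No matrix exponential is needed, and no trace inequality beyond Cauchy–Schwarz.

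**Key words.** active subspaces, Monte Carlo sampling, concentration inequalities, intrinsic dimension, principal angles

**AMS subject classification.** 15A18, 15A42, 60B20, 60E15, 65C05

## 1. Introduction.

The directions along which a function $f:\mathbb R^m\to\mathbb R$ varies most, on average with respect to a probability density $\rho$, are the dominant eigenvectors of

$$E\equiv\int_{\mathbb R^m}\nabla f(\mathbf x)\,\nabla f(\mathbf x)^T\rho(\mathbf x)\,d\mathbf x .$$

They span an *active subspace* [5]. In practice $E$ is replaced by an average over $n$ sampled gradients, and one needs to know how large $n$ must be. An asymptotic bound that involves $\ln m$ appears in [6]. The main theorem of Holodnak, Ipsen, and Smith [8, Theorem 3.1], see also [9, Theorem 2.5], is fully explicit and replaces $m$ by the intrinsic dimension of $E$.

The difficult part of that theorem is the concentration of the sample average. In [8, 9] this is imported from the intrinsic-dimension Bernstein inequality [12], [14, Chapter 7]. In [10], that inequality is sharpened and its proof streamlined, but Lieb's concavity theorem remains the foundation. The recent exposition [16], which includes active subspaces, also relies on Lieb's theorem.

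There are routes around Lieb's theorem. In [1, 13] it is replaced by the Golden–Thompson inequality, in [11] by exchangeable pairs and a mean value trace inequality, and in [15] by symmetrization and a matrix Khintchine inequality. Each route requires its own trace inequality. The resulting Bernstein-type bounds involve the matrix dimension or the rank of the sample, so further work is needed to reach the intrinsic dimension.

Closest to our argument are three papers on trace moments. In [4], the moments of a matrix Gaussian series are bounded one pairing at a time. In [3], Hölder's inequality for Schatten norms is used to compare products of independent, uncentered, positive semi-definite matrices with products of scalar random variables. In [2], a Gaussian matrix is treated as a multiplication operator and split into creation and annihilation parts. We share the term-by-term strategy with [3, 4] and the operator viewpoint with [2].

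### 1.1. Our contributions.

There are two.

1. A bound on the expected trace of any product formed from independent, centered, bounded symmetric matrices with a common variance bound (Lemma A.1).

   Each distinct matrix contributes one variance factor, regardless of the order of the factors, and the intrinsic dimension enters once. We have not found this argument in the literature.

2. A complete proof of [8, Theorem 3.1] under its original assumptions, with two constants improved from 4 to 2 (Theorem 3.1).

   The novelty lies in the proof. The tail bound behind the improved constants can also be deduced from [10, Corollary 5.3], by way of Lieb's theorem.

### 1.2. Outline.

Section 2 reviews active subspaces and the theorem from [8]. Section 3 states our version, and Section 4 summarizes the argument. All proofs are in Appendix A.

### 1.3. Assumptions and Notation.

The two-norm of a vector or matrix is $\|\cdot\|_2$, the identity matrix is $I$, and the expected value is $\mathbb E$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

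**ASSUMPTIONS 1.1.** *The function $f:\mathbb R^m\to\mathbb R$ is continuously differentiable, and $\|\nabla f(\mathbf x)\|_2\le L$ for all $\mathbf x\in\mathbb R^m$. The points $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from the probability density $\rho$.*

In [8], the density is also positive and bounded. We need neither property.

## 2. Review of active subspaces and the existing bound.

We define the two subspaces (Section 2.1) and restate the theorem to be proved (Section 2.2).

### 2.1. Ideal and approximate active subspaces.

With $\mathbf z_j\equiv\nabla f(\mathbf x_j)$, the Monte Carlo approximation of $E$ is

$$\widehat E\equiv\frac1n\sum_{j=1}^n\mathbf z_j\mathbf z_j^T .$$

Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\widehat\lambda_1\ge\dots\ge\widehat\lambda_m\ge0$ be the eigenvalues of $E$ and $\widehat E$. For $1\le k<m$, split their eigendecompositions as

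$$E=V_1\Lambda_1V_1^T+V_2\Lambda_2V_2^T,\qquad \widehat E=\widehat V_1\widehat\Lambda_1\widehat V_1^T+\widehat V_2\widehat\Lambda_2\widehat V_2^T. \tag{2.1}$$

Here $V=(V_1\ \ V_2)$ and $\widehat V=(\widehat V_1\ \ \widehat V_2)$ are orthogonal, and the diagonal matrices $\Lambda_1$ and $\widehat\Lambda_1$ hold the $k$ largest eigenvalues. Ties may be broken arbitrarily.

The *ideal* active subspace is $\mathrm{range}(V_1)$. The *approximate* one, which [8, Algorithm 1] computes, is $\mathrm{range}(\widehat V_1)$. Their distance is the sine of the largest principal angle,

$$\sin\theta\equiv\|V_1V_1^T-\widehat V_1\widehat V_1^T\|_2 .$$

For $E\neq0$, the *intrinsic dimension* is $\mathrm{intdim}(E)\equiv\mathrm{trace}(E)/\lambda_1\ge1$.

### 2.2. The existing bound.

**THEOREM 2.1** (Theorem 3.1 in [8]). *Let Assumptions 1.1 hold, and let $\lambda_k>\lambda_{k+1}$, $0<\epsilon<\frac{\lambda_k-\lambda_{k+1}}{4\lambda_1}$, and $0<\delta<1$. If*

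$$n\ge\frac83\,\frac{L^2}{\lambda_1\epsilon^2}\,\ln\left(\frac4\delta\,\mathrm{intdim}(E)\right),$$

*then $\sin\theta\le 4\lambda_1\epsilon/(\lambda_k-\lambda_{k+1})$ with probability at least $1-\delta$.*

## 3. A bound on the subspace angle with an elementary proof.

We prove the following slightly stronger statement.

**THEOREM 3.1.** *Suppose that*

1. *Assumptions 1.1 hold.*
2. *$\lambda_k>\lambda_{k+1}$ for some $1\le k<m$, and $V_1$, $\widehat V_1$ are as in (2.1).*
3. *$0<\epsilon\le1$ and $0<\delta<1$.*

*If*

$$n\ge\frac83\,\frac{L^2}{\lambda_1\epsilon^2}\,\ln\left(\frac2\delta\,\mathrm{intdim}(E)\right),$$

*then with probability at least $1-\delta$,*

$$\|\widehat E-E\|_2\le\lambda_1\epsilon\qquad\text{and}\qquad\sin\theta\le\frac{2\lambda_1\epsilon}{\lambda_k-\lambda_{k+1}} .$$

*Proof.* See Section A.2. ∎

**REMARK 3.2.** *Theorem 3.1 implies Theorem 2.1. The hypotheses of Theorem 2.1 force $\epsilon<1/4$ and demand more samples, while its conclusion allows twice as large a value of $\sin\theta$.*

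## 4. Conclusions.

The scalar Bernstein inequality holds because the expectation of a product of independent variables factors. For matrices this identity fails, but the upper bound that it would provide survives, at the cost of a single factor $\mathrm{intdim}(E)$. Two projectors per sample suffice to show this, and the scalar proof then goes through.

The argument bounds the variance of each summand separately. This loses nothing for identically distributed samples. For general summands it gives $n\max_j\|\mathbb E[X_j^2]\|_2$ in place of $\|\sum_j\mathbb E[X_j^2]\|_2$, so we do not claim a new proof of the matrix Bernstein inequality in full generality.

## Appendix A. Auxiliary results and proof of Theorem 3.1.

Section A.1 contains three lemmas, and Section A.2 combines them.

### A.1. Auxiliary results.

We bound a single product of random matrices (Lemma A.1), sum over all products to obtain a tail bound (Lemma A.2), and convert a matrix error into an angle (Lemma A.3).

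In the first two lemmas, $X_1,\dots,X_n$ are independent real symmetric $m\times m$ random matrices such that, for some $v>0$ and $r\ge1$ and for all $j$,

$$\mathbb E[X_j]=0,\qquad\|X_j\|_2\le1,\qquad\|\mathbb E[X_j^2]\|_2\le v,\qquad\mathrm{trace}\,\mathbb E[X_j^2]\le rv. \tag{A.1}$$

Set $a_0\equiv1$, $a_1\equiv0$, and $a_p\equiv v$ for $p\ge2$.

**LEMMA A.1.** *Let (A.1) hold and $q\ge1$. If each index $j\in\{1,\dots,n\}$ occurs $q_j$ times in the sequence $(j_1,\dots,j_q)$, then*

$$\big|\,\mathbb E\,\mathrm{trace}(X_{j_1}\cdots X_{j_q})\,\big|\le r\,a_{q_1}\cdots a_{q_n}.$$

*Proof.* If some $q_j=1$, then the product is linear in $X_j$, and averaging over $X_j$ gives zero. So assume that the sequence has $b$ distinct indices, each occurring at least twice. The bound to be proved is $rv^b$.

*Two operators.* Consider the Hilbert space of square integrable, $m\times m$ matrix-valued functions of $X_1,\dots,X_n$, with inner product $\langle F,G\rangle\equiv\mathbb E\,\mathrm{trace}(F^TG)$. Write $\|\cdot\|$ for its norm and for the induced operator norm. Define

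$$T_jF\equiv X_jF,\qquad P_jF\equiv\text{the average of }F\text{ over }X_j,\text{ with the other }X_i\text{ held fixed}.$$

The operator $T_j$ is self-adjoint with $\|T_j\|\le1$. The operator $P_j$ is a conditional expectation, hence an orthogonal projector, and it commutes with $T_i$ and $P_i$ for $i\ne j$.

Since $G\equiv P_jF$ is independent of $X_j$,

$$\|T_jP_jF\|^2=\mathbb E\,\mathrm{trace}\big(G^T\,\mathbb E[X_j^2]\,G\big)\le v\,\|G\|^2\le v\,\|F\|^2 .$$

The adjoint of $T_jP_j$ is $P_jT_j$, so

$$\|P_jT_j\|=\|T_jP_j\|\le\sqrt v. \tag{A.2}$$

*Inserting the projectors.* View the identity matrix $I$ as a constant function. Then

$$\mathbb E\,\mathrm{trace}(X_{j_1}\cdots X_{j_q})=\langle I,\,T_{j_1}\cdots T_{j_q}\,I\rangle .$$

Because $P_j$ is self-adjoint and $P_jI=I$, we may place $P_j$ at both ends of the operator product without changing this value. Do so for each index $j$ that occurs, and slide both copies inward until they meet a factor $T_j$. The value becomes $\langle I,A_1\cdots A_q\,I\rangle$, where, for $j=j_\ell$,

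$$A_\ell\equiv\begin{cases}P_jT_j&\text{if $\ell$ is the first position of $j$,}\\ T_jP_j&\text{if $\ell$ is the last position of $j$,}\\ T_j&\text{otherwise.}\end{cases}$$

For instance, $T_1T_2T_1T_1T_2$ turns into $(P_1T_1)(P_2T_2)\,T_1\,(T_1P_1)(T_2P_2)$.

*Bounding the factors.* Exactly $2b$ of the $A_\ell$ contain a projector, among them $A_1$ and $A_q$. These two satisfy $A_1^*I=X_{j_1}$ and $A_qI=X_{j_q}$, and $\|X_j\|^2=\mathrm{trace}\,\mathbb E[X_j^2]\le rv$. The other $2b-2$ have norm at most $\sqrt v$ by (A.2), and all remaining factors have norm at most 1. The Cauchy–Schwarz inequality gives

$$\big|\langle X_{j_1},\,A_2\cdots A_{q-1}\,X_{j_q}\rangle\big|\le\sqrt{rv}\;v^{\,b-1}\sqrt{rv}=rv^b. \qquad ∎$$

The next step is the classical scalar argument of Bernstein. The use of the hyperbolic cosine to obtain the prefactor $2r$ appears in [10].

**LEMMA A.2.** *Let (A.1) hold and $S\equiv X_1+\dots+X_n$. If $0<\epsilon\le1$, then*

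$$\mathrm{Prob}\big[\|S\|_2\ge nv\epsilon\big]\le2r\exp\left(-\tfrac38\,nv\epsilon^2\right).$$

*Proof.*

*Moments.* For even $q\ge2$ we have $\|S\|_2^q\le\mathrm{trace}(S^q)$. The expansion of $S^q$ contains $q!/(q_1!\cdots q_n!)$ products with multiplicities $q_1,\dots,q_n$. Hence Lemma A.1 implies

$$\frac{\mathbb E\,\|S\|_2^q}{q!}\le r\sum_{q_1+\dots+q_n=q}\ \prod_{j=1}^n\frac{a_{q_j}}{q_j!}.$$

This also holds for $q=0$, because $r\ge1$. Multiply by $t^q$, where $t>0$, and sum over even $q$. Adding the nonnegative terms with odd $q$ on the right gives

$$\mathbb E\cosh(t\|S\|_2)\le r\Big(\sum_{p\ge0}\frac{a_pt^p}{p!}\Big)^n=r\big(1+v(e^t-1-t)\big)^n\le r\exp\big(nv(e^t-1-t)\big).$$

*Tail.* Choose $t\equiv\frac34\epsilon\le\frac34$. From $p!\ge2\cdot3^{p-2}$ for $p\ge2$ we get

$$e^t-1-t\le\frac{t^2/2}{1-t/3}\le\tfrac23\,t^2=\tfrac38\,\epsilon^2 .$$

Markov's inequality and $\cosh s\ge e^s/2$ now yield

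$$\mathrm{Prob}\big[\|S\|_2\ge nv\epsilon\big]\le\frac{\mathbb E\cosh(t\|S\|_2)}{\cosh(t\,nv\epsilon)}\le2r\exp\left(\tfrac38\,nv\epsilon^2-\tfrac34\,nv\epsilon^2\right). \qquad ∎$$

The last lemma is deterministic. It is the argument of Davis and Kahan [7], applied once in each direction, and we include it to keep the proof self-contained.

**LEMMA A.3.** *If $E$ and $\widehat E$ are symmetric positive semi-definite and split as in (2.1), then*

$$(\lambda_k-\lambda_{k+1})\sin\theta\le2\,\|\widehat E-E\|_2 .$$

*Proof.* Set $C\equiv V_1^T\widehat V_1$, $Y\equiv V_2^T\widehat V_1$, and $Z\equiv\widehat V_2^TV_1$.

*The angle.* Since $C$ is square, $Y^TY=I-C^TC$ and $Z^TZ=I-CC^T$ have the same eigenvalues. Moreover,

$$V^T\big(V_1V_1^T-\widehat V_1\widehat V_1^T\big)\widehat V=\begin{pmatrix}0&Z^T\\-Y&0\end{pmatrix}.$$

Therefore $\sin\theta=\|Y\|_2=\|Z\|_2$.

*The gap.* By (2.1), $V_2^T(\widehat E-E)\widehat V_1=Y\widehat\Lambda_1-\Lambda_2Y$. Here $\|Y\widehat\Lambda_1\|_2\ge\widehat\lambda_k\|Y\|_2$ and $\|\Lambda_2Y\|_2\le\lambda_{k+1}\|Y\|_2$, so

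$$(\widehat\lambda_k-\lambda_{k+1})\sin\theta\le\|\widehat E-E\|_2 .$$

Exchanging $E$ and $\widehat E$, which replaces $Y$ by $Z$, gives

$$(\lambda_k-\widehat\lambda_{k+1})\sin\theta\le\|\widehat E-E\|_2 .$$

Add the two inequalities and use $\widehat\lambda_k\ge\widehat\lambda_{k+1}$. ∎

### A.2. Proof of Theorem 3.1.

The gap ensures $\lambda_1>0$, hence also $L>0$. Set

$$X_j\equiv\frac{\mathbf z_j\mathbf z_j^T-E}{L^2},\qquad v\equiv\frac{\lambda_1}{L^2},\qquad r\equiv\mathrm{intdim}(E).$$

The $X_j$ are independent, symmetric, and have mean zero. Both $\mathbf z_j\mathbf z_j^T$ and its mean $E$ lie between $0$ and $L^2I$ in the order $\preceq$, so $\|X_j\|_2\le1$. Furthermore,

$$0\preceq\mathbb E[X_j^2]=\frac{\mathbb E\big[\|\mathbf z_j\|_2^2\,\mathbf z_j\mathbf z_j^T\big]-E^2}{L^4}\preceq\frac E{L^2},$$

and $E/L^2$ has two-norm $v$ and trace $rv$. Thus (A.1) holds.

The assumption on $n$ reads $\frac38nv\epsilon^2\ge\ln(2r/\delta)$, and $\widehat E-E=(L^2/n)\,S$. By Lemma A.2, with probability at least $1-\delta$,

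$$\|\widehat E-E\|_2\le L^2v\epsilon=\lambda_1\epsilon .$$

On this event, Lemma A.3 gives $\sin\theta\le2\lambda_1\epsilon/(\lambda_k-\lambda_{k+1})$. ∎
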